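# Costly communication in exponential bandits: a short proof of the equilibrium theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Marlats and Ménager study a two-player exponential bandit game in which information is exchanged only while both players pay a flow cost. Their main theorem describes a family of symmetric equilibria in Markov strategies, with a single belief as state variable. This note proves the theorem in the same setting, using one differential equation that never has to be solved. The family is a continuum when the cost is below an explicit threshold. At or above the threshold, no equilibrium has communication for a positive length of time. The argument also corrects two cut-offs used in the original proof.

## 1 Introduction

Two laboratories testing the same technology can each learn from the other's trials. If results circulate freely, each is tempted to leave the testing to the other. Keller, Rady and Cripps [2005] (KRC hereafter) analyze this free-riding when one success is enough to show that the technology works. Marlats and Ménager, in *Strategic communication in exponential bandit problems* (MM hereafter), ask what happens when sharing results is costly.

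Their main theorem (MM, Proposition 2) concerns the game in which both players must pay for an exchange to take place. For small costs it gives a continuum of symmetric Markov equilibria. In order of increasing optimism, players use the safe arm, then experiment alone, then communicate while using both arms, and finally use only the risky arm. In this last region they communicate on an interval that can be chosen freely between two bounds.

The original proof lists six best-response regimes and follows the value function from one to the next. It integrates a differential equation on each of four intervals, pastes the solutions together and locates their crossings with the boundaries of the regimes.

I start instead from an arbitrary finite union of intervals on which players are willing to communicate. One differential equation then defines an equilibrium, and checking this takes two cases. The shape of the equilibrium comes from one observation: in suitable units, the option value of the safe arm is nondecreasing above the single-agent cut-off, while the opportunity cost of experimenting is decreasing.

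The proof identifies the critical cost as the opportunity cost of experimenting at the single-agent cut-off. The theorem only asserts that suitable cut-offs exist, and two of mine necessarily differ from those computed by MM. Section 6 explains why.

The model and its Bellman equation are those of KRC and MM. Treating an exponential bandit as a deterministic control problem in the likelihood ratio is a known device, used for instance by Bonatti and Hörner [2011]. Condensing the conditions for a symmetric equilibrium into one equation is in the spirit of Bolton and Harris [1999] and Keller and Rady [2010]. Lemma 1 is the standard verification argument. What this note adds is equation (5) and the monotonicity argument that goes with it. Marlats and Ménager [2021] construct symmetric equilibria in a related game of costly observation, where stopping observation is irreversible. For the present theorem I know of no proof other than the original one. No result from these papers is used below.

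Sections 2 and 3 present the game. Section 4 proves the theorem and shows that its bounds are sharp. Section 5 draws two welfare consequences, and Section 6 compares the construction with MM's.

## 2 Strategic experimentation with exponential bandits

### 2.1 The model

**Bandit problem.** Two players act in continuous time and discount at rate $r>0$. At each date, a player puts a fraction $k\in[0,1]$ of a unit resource on a risky arm $R$ and the rest on a safe arm $S$, which pays the flow $(1-k)s$. The risky arm is either good for both players or bad for both. A bad arm pays nothing. A good arm pays lump sums at rate $\lambda k$, independently across players, for an expected flow $kg$. Assume $0<s<g$ and write $\mu=r/\lambda$.

**Beliefs.** Let $p$ be the probability that $R$ is good and $\ell=p/(1-p)$ its odds. Functions of the belief are written in either variable. The first lump sum observed, a *breakthrough*, takes $p$ to $1$.

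### 2.2 The single-agent cut-off

The opportunity cost of using $R$ is $s-gp$. Divided by $1-p$, it becomes
$$\Gamma(\ell)=s-(g-s)\ell .$$
The single-agent cut-off and its odds are
$$\underline p=\frac{\mu s}{(1+\mu)(g-s)+\mu s},\qquad \underline\ell=\frac{\mu s}{(1+\mu)(g-s)} .$$
All that is needed about them is that $\Gamma(\underline\ell)=s/(1+\mu)>0$ and
$$\ell^{1-\mu}\,(\ell^\mu\Gamma)'=\mu\Gamma-(g-s)\ell=(1+\mu)(g-s)(\underline\ell-\ell). \tag{1}$$
In particular, $\ell^\mu\Gamma$ is strictly decreasing on $[\underline\ell,\infty)$.

## 3 Strategic communication

Each player also chooses whether to pay a flow cost $c\ge0$, written $q=1$, or not, written $q=0$. While both pay, each observes the other's actions and outcomes. Divided by $1-p$, the cost becomes
$$C(\ell)=c(1+\ell).$$

**Strategies.** A Markov strategy is a pair $(k,q)$ of Borel functions of the belief. At $p=0$ and $p=1$, players use the better arm and do not pay. As in MM's Bellman equation, both strategies are evaluated at a single belief, which is updated from observed experimentation only.

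Fix the opponent's strategy $(k_j,q_j)$ and prior odds $\ell_0\in(0,\infty)$. A *plan* consists of measurable actions $(k_t,q_t)$, followed until a breakthrough, and an absolutely continuous path $\ell_t$ satisfying Bayes' rule almost everywhere:
$$\dot\ell_t=-\lambda K_t\ell_t,\qquad K_t=k_t+q_t\,q_j(\ell_t)\,k_j(\ell_t). \tag{2}$$
A pair of Markov strategies is an *equilibrium* if, from every prior, each player's strategy generates a unique plan and no plan gives that player a higher payoff.

**Payoffs.** The probability of observing no breakthrough before $t$ is $\pi_t=(1-p_0)(1+\ell_t)$, and $\pi_tp_t+1-\pi_t=p_0$. The expected flow payoff at $t$ is therefore
$$\pi_t\big[(1-k_t)s+k_tgp_t-q_tc\big]+(1-\pi_t)g=gp_0+(1-p_0)\big[(1-k_t)\Gamma(\ell_t)-q_tC(\ell_t)\big].$$
So the average discounted payoff is $gp_0+(1-p_0)J$, where
$$J=\int_0^\infty re^{-rt}\big[(1-k_t)\Gamma(\ell_t)-q_tC(\ell_t)\big]\,dt . \tag{3}$$
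From now on, "payoff" means $J$. It measures the gain over using $R$ forever without communicating.

## 4 Paying to exchange information

### 4.1 Best responses

**Lemma 1 (Verification).** *Let $F$ be continuous and piecewise continuously differentiable on $[0,\infty)$, and let $B$ satisfy $\ell F'=-\mu B$ except at finitely many points. Suppose that at every $\ell>0$,*
$$F=\Gamma+\max_{k\in[0,1],\,q\in\{0,1\}}\big\{k(B-\Gamma)+q(q_jk_jB-C)\big\}. \tag{4}$$
*Then every plan has $J\le F(\ell_0)$, with equality if and only if $(k_t,q_t)$ attains the maximum at $\ell_t$ for almost every $t$.*

*Proof.* By (2), the bounded Lipschitz function $t\mapsto F(\ell_t)$ has derivative $rK_tB(\ell_t)$ almost everywhere. This includes any time interval spent at an exceptional point, where both expressions vanish almost everywhere. Hence $F(\ell_0)=\int_0^\infty re^{-rt}(F-K_tB)\,dt$. Subtracting (3) gives
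$$F(\ell_0)-J=\int_0^\infty re^{-rt}\big[F-\Gamma-k_t(B-\Gamma)-q_t(q_jk_jB-C)\big]\,dt .$$
By (4), the bracket is nonnegative and vanishes exactly at maximizers. ∎

With $u=gp+(1-p)F$ and $b=(1-p)B$, equation (4) is MM's Bellman equation. Thus $B$ is the benefit of one unit of experimentation.

### 4.2 Equilibria

Set $c_{\max}=s-g\underline p>0$. The following is MM's Proposition 2, with each cut-off assigned to the interval on its left.

**Proposition 1 (Structure of symmetric equilibria).** *Let $c\ge0$. There are cut-offs $\underline p\le\underline a\le\bar p\le\bar a\le1$ and a strictly increasing function $k^*:(\underline a,\bar p]\to(0,1]$ such that, for all $\bar p\le x\le y\le\bar a$, the following strategy $\sigma(x,y)$ is a symmetric equilibrium:*

- *on $[0,\underline p]$, use only $S$ and do not communicate;*
- *on $(\underline p,\underline a]$, use only $R$ and do not communicate;*
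- *on $(\underline a,\bar p]$, put the fraction $k^*$ on $R$ and communicate;*
- *on $(\bar p,1)$, use only $R$, and communicate exactly when $p\in(x,y]$.*

*If $c<c_{\max}$, the cut-offs can be chosen with $\underline p<\underline a<\bar p<\bar a$, so these equilibria form a continuum.*

**Proof of Proposition 1.** Let $A\subset(\underline\ell,\infty)$ be any finite union of intervals. Define a continuous function $F=F_A$ by $F=\Gamma$ on $[0,\underline\ell]$ and, above $\underline\ell$, by
$$\ell F'=-\mu B,\qquad B=\begin{cases}\min\Big\{F,\ \max\big\{\Gamma,\tfrac{F+C}{2}\big\}\Big\}&\text{on }A,\\[4pt] F&\text{off }A.\end{cases} \tag{5}$$
Both expressions for $B$ are continuous in $\ell$ and 1-Lipschitz in $F$. Proceeding interval by interval, (5) therefore has a unique global, piecewise continuously differentiable solution. Its values up to any point depend only on the part of $A$ below that point.

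Since $B\le F$, we have $(\ell^\mu F)'=\mu\ell^{\mu-1}(F-B)\ge0$. Together with (1), this gives the key fact:
$$\text{on }[\underline\ell,\infty),\quad \ell^\mu F\text{ and }\ell^\mu C\text{ are nondecreasing, and }\ell^\mu\Gamma\text{ is strictly decreasing.} \tag{6}$$
As $F=\Gamma>0$ at $\underline\ell$, it follows that $F>\max\{\Gamma,0\}$ above $\underline\ell$. Hence $B>0$ there too.

**Lemma 2.** *The following strategy $\sigma_A$ is a symmetric equilibrium, with payoff $F_A$:*
$$(k,q)=\begin{cases}(0,0)&\text{if }\ell\le\underline\ell,\\ \big(\tfrac{F+C}{B}-1,\ 1\big)&\text{if }\ell\in A\text{ and }F\ge C,\\ (1,0)&\text{otherwise.}\end{cases}$$

*Proof.* Let the opponent use $\sigma_A$. I check that (4) holds and that $\sigma_A$ attains the maximum. For $\ell\le\underline\ell$, take $B=(g-s)\ell/\mu$. Then $B\le\Gamma$ by (1), and $q_j=0$, so $(0,0)$ is optimal and (4) reads $F=\Gamma$. Above $\underline\ell$ there are two cases.

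- *Either $\ell\notin A$ or $F<C$.* Then $B=F>\Gamma$ and $q_j=0$. So $(1,0)$ is optimal, and the right side of (4) is $B=F$.

- *$\ell\in A$ and $F\ge C$.* Then $B=\max\{\Gamma,(F+C)/2\}$. Either $B=(F+C)/2\ge\Gamma$ and $k=1$, or $B=\Gamma>(F+C)/2$ and $k=(F-\Gamma+C)/\Gamma\in(0,1)$. In both situations $k$ is optimal and $k(B-\Gamma)=B-\Gamma$. The gain from paying is $kB-C=F-B\ge0$. So $q=1$ is optimal, and the right side of (4) is $\Gamma+(B-\Gamma)+(F-B)=F$.

Since $\Gamma\le s$ and $C\ge c$, these cases also give
$$k\ge\min\{1,\ (F-\Gamma+c)/s\}\quad\text{above }\underline\ell. \tag{7}$$
Thus $K=(1+q)k$ is bounded away from zero on compact subsets of $(\underline\ell,\infty)$, and it vanishes on $(0,\underline\ell]$. Separating variables in (2) yields a unique path, which stays at $\underline\ell$ if it gets there. Lemma 1 completes the proof. ∎

It remains to choose $A$. If $c\ge c_{\max}$, take $A=\emptyset$ and all cut-offs equal to $\underline p$.

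Suppose now that $c<c_{\max}$, that is, $C(\underline\ell)<\Gamma(\underline\ell)$. For every $A$, the function $\ell^\mu(F_A+C-2\Gamma)$ is strictly increasing on $[\underline\ell,\infty)$ by (6). It is negative at $\underline\ell$ and positive where $\Gamma\le0$. It therefore changes sign at exactly one point $\beta_A>\underline\ell$.

Fix any $\alpha\in[\underline\ell,\beta_\emptyset]$, and put $\hat F=F_{(\alpha,\infty)}$ and $\beta=\beta_{(\alpha,\infty)}$. Since $\hat F=F_\emptyset$ up to $\alpha$, we have $\alpha\le\beta$, with strict inequality if $\alpha<\beta_\emptyset$. At $\beta$ we have $C=2\Gamma-\hat F<\hat F$. Hence
$$\delta^\mu C(\delta)=\beta^\mu\hat F(\beta) \tag{8}$$
defines a number $\delta>\beta$ when $c>0$. When $c=0$, put $\delta=\infty$.

Let $\underline a,\bar p,\bar a$ be the beliefs with odds $\alpha,\beta,\delta$. Any choice $\underline\ell<\alpha<\beta_\emptyset$ gives $\underline p<\underline a<\bar p<\bar a$.

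Given $\bar p\le x\le y\le\bar a$, with odds $\xi$ and $\eta$, take
$$A=(\alpha,\beta]\cup(\xi,\eta], \tag{9}$$
omitting the point $\infty$ if it occurs. Then $F=F_A$ equals $\hat F$ up to $\beta$, so $\beta_A=\beta$.

- On $(\alpha,\beta]$ we have $F+C\le2\Gamma<2F$. Hence $F>C$, players communicate, and $B=\Gamma$. The fraction put on $R$ is
$$k^*=\frac{\ell^\mu\hat F+\ell^\mu C}{\ell^\mu\Gamma}-1,$$
which is strictly increasing by (6) and equals $1$ at $\beta$.

- On $(\xi,\eta]$, (6) and the definition of $\delta$ give $\ell^\mu F\ge\beta^\mu\hat F(\beta)\ge\ell^\mu C$, so players communicate. Moreover $F+C>2\Gamma$, so $k=1$.

At every other $\ell>\underline\ell$, the action is $(1,0)$. Thus $\sigma(x,y)=\sigma_A$, which is an equilibrium by Lemma 2. ∎

For $c=0$, the choice $\underline a=\underline p$, $x=\bar p$, $y=1$ gives KRC's symmetric equilibrium.

The theorem is now proved. The next result shows that neither $\bar a$ nor $c_{\max}$ can be increased.

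**Proposition 2 (Limits of communication).**

*(i) Let $0<c<c_{\max}$ and fix $\alpha$ as above. For $\bar p\le x<y<1$ and $A$ given by (9), $\sigma(x,y)$ is a symmetric equilibrium if and only if $F_A(\eta)\ge C(\eta)$. This condition fails whenever $x\ge\bar a$. For $x=\bar p$, it holds exactly when $y\le\hat a$, for some $\hat a\in(\bar a,1)$.*

*(ii) If $c\ge c_{\max}$, then in every equilibrium, symmetric or not, each player pays only on a null set of dates.*

**Proof of Proposition 2.** (i) The function $F=F_A$ is strictly decreasing and $C$ is increasing. If $F(\eta)\ge C(\eta)$, then $F\ge C$ throughout $A$, and $\sigma(x,y)=\sigma_A$ as before.

Otherwise, $\sigma(x,y)$ differs from $\sigma_A$ by paying at the points of $A$ where $F<C$. These points include an interval ending at $\eta$. At each of them the gain from paying is $B-C=F-C<0$. So (4) still holds against $\sigma(x,y)$, and $\sigma_A$ attains the maximum while $\sigma(x,y)$ fails to do so on that interval. By Lemma 1, deviating to $\sigma_A$ is strictly profitable from $\ell_0=\eta$.

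Suppose $\xi\ge\delta$. Since $\ell^\mu F$ is constant on $[\beta,\xi]$, (8) gives $F(\xi)\le C(\xi)$, and hence $F(\eta)<C(\eta)$.

Suppose $\xi=\beta$. Then $F(\eta)=\hat F(\eta)$, so the condition reads $\eta\le\hat\delta$, where $\hat\delta>\beta$ is the unique solution of $\hat F=C$. On $(\beta,\hat\delta)$, the equation for $\hat F$ has $B=(\hat F+C)/2<\hat F$, so $\ell^\mu\hat F$ is strictly increasing there. Thus $\hat\delta^\mu C(\hat\delta)>\beta^\mu\hat F(\beta)$, and $\hat\delta>\delta$ by (8). Let $\hat a$ be the belief with odds $\hat\delta$.

(ii) Take $A=\emptyset$. Then $B=(g-s)\ell/\mu$ up to $\underline\ell$, and $B=F_\emptyset$ is positive and decreasing above $\underline\ell$. So $B/(1+\ell)$ has a strict maximum at $\underline\ell$, equal to $\Gamma(\underline\ell)/(1+\underline\ell)=c_{\max}$. Hence $B\le C$, with strict inequality for $\ell\ne\underline\ell$.

It follows that $F_\emptyset$ satisfies (4) against every opponent, and that $\sigma_\emptyset$ earns $F_\emptyset$. By Lemma 1, an optimal plan attains the maximum in (4) at almost every date. At almost every date at which it pays, we must then have $q_jk_jB\ge C$, which forces $\ell_t=\underline\ell$ and $K_t>0$. By (2), such dates form a null set. ∎

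## 5 Welfare results

### 5.1 Speed of learning

**Proposition 3.** *Let $c>0$ and $\underline p<p_0<1$. In every equilibrium $\sigma_A$, if no breakthrough occurs, the belief reaches $\underline p$ by the date $\lambda^{-1}\max\{1,s/c\}\ln(\ell_0/\underline\ell)$.*

**Proof of Proposition 3.** By (2) and (7), $\ln\ell_t$ falls at rate at least $\lambda\min\{1,c/s\}$ while $\ell_t>\underline\ell$. ∎

This gives an explicit bound for the case $c>0$ of MM's Proposition 8.

### 5.2 Payoffs

**Proposition 4.** *If $A\subset A'$, then $F_A\le F_{A'}$. In particular, for $0<c<c_{\max}$ and fixed $\underline a$, the equilibrium $\sigma(\bar p,\hat a)$ has the highest payoff at every prior among those of Propositions 1 and 2(i).*

**Proof of Proposition 4.** Enlarging $A$ weakly lowers $B$ as a function of $(\ell,F)$, and $B$ is 1-Lipschitz in $F$. So $D=F_A-F_{A'}$ satisfies $\ell D'\le\mu|D|$ except at finitely many points. Hence $\ell^{-\mu}D$ is nonincreasing on any interval where $D>0$. As $D=0$ up to $\underline\ell$, we get $D\le0$.

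Every set (9) is contained in $(\alpha,\infty)$, and $\sigma_{(\alpha,\infty)}=\sigma(\bar p,\hat a)$. This proves the second claim. ∎

## 6 Discussion

**The lower cut-off.** MM's proof defines $\underline a$ by an equation that reads $F_\emptyset+C=2\Gamma$ in the present notation. This is the choice $\alpha=\beta_\emptyset$. It yields equilibria, but it forces $\underline a=\bar p$, so the region where both arms are used is empty. The strict inequalities in the theorem require $\alpha<\beta_\emptyset$.

**The upper cut-off.** MM take as upper cut-off the belief $\hat a$ at which uninterrupted communication ceases to be worth its cost. This is the correct bound on $y$ when $x=\bar p$. It does not work for all $x$, because a gap in communication lowers the value of information at higher beliefs. By Proposition 2(i), the largest bound valid for all pairs $(x,y)$ is $\bar a<\hat a$.

**Multiplicity.** MM announce infinitely many equilibria for every $c\ge0$. For $c\ge c_{\max}$ this is true only in a trivial sense. The proof of Proposition 2(ii) shows that $\sigma_\emptyset$ remains an equilibrium if players also pay at one isolated belief above $\underline p$, and that communication cannot last a positive length of time. For $c<c_{\max}$, the family in Proposition 1 is not exhaustive: in (9), the interval $(\xi,\eta]$ can be replaced by any finite union of intervals in $(\beta,\delta)$.

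**Information structure.** All results use MM's equilibrium notion, in which one belief is the state variable. A model in which players also draw inferences about private breakthroughs from each other's willingness to pay is a different game, and it is not treated here.
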